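# Separating diffusion from jumps with the temporally decoupled Wasserstein distance: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the time marginals of an autonomous jump-diffusion, started at one point, distinguish its Brownian noise from its jumps. For nondegenerate one-dimensional processes with bounded coefficients, they determine the diffusion function whenever the first absolute moment of the jumps larger than $\varepsilon$ is $o(\log(1/\varepsilon))$. This fails for every positive multiple of $\log(1/\varepsilon)$: there are two time-homogeneous Markov martingales with different diffusion functions and the same marginals at all times. For jumps of finite variation, the drift between jumps is also determined. For finitely many ordered, increasing jump maps, we bound the temporally decoupled squared $W_2$-distance from below in terms of the sum of the drift, diffusion, and jump errors. In higher dimensions, isotropic diffusion functions and gradient drifts are determined despite unknown smooth jumps. No result requires a genericity assumption.

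## 1. Introduction

Jump-diffusion models combine continuous fluctuations with abrupt events, and a main purpose of fitting one is to tell the two apart. We consider the autonomous process

$$
dX(t)=f(X(t))\,dt+\sigma(X(t))\,dB_t+\int_U\beta(X(t^-),\xi)\,\tilde N(dt,d\xi),\qquad X(0)=0. \tag{1}
$$

Here $\tilde N$ is a compensated Poisson measure of intensity $\nu(d\xi)\,dt$. A reconstruction of (1) is a second process

$$
d\hat X(t)=\hat f(\hat X(t))\,dt+\hat\sigma(\hat X(t))\,d\hat B_t+\int_U\hat\beta(\hat X(t^-),\xi)\,\hat N(dt,d\xi),\qquad \hat X(0)=0, \tag{2}
$$

with intensity $\hat\nu(d\xi)\,dt$. Let $\mu_t,\hat\mu_t$ be their laws at time $t$. Xia, Li, Shen, and Chou [1], building on [2], train (2) by minimizing the temporally decoupled squared $W_2$-distance

$$
\tilde W_2^2=\int_0^T W_2^2(\mu_t,\hat\mu_t)\,dt. \tag{3}
$$

They bound (3) from above by the coefficient errors. Their lower bound [1, Theorem 3.3] involves $\sigma$ and $\beta$ only through a combined second moment. They leave open a bound that controls the two errors separately. Since (3) ignores all dependence between different times, it is not even clear that $\tilde W_2=0$ implies $\sigma=\hat\sigma$.

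For pure diffusions, identifiability from marginals is known for linear equations without certain symmetries [3], and for gradient drifts with constant scalar diffusivity [4]. With known diffusion, a rank condition gives uniqueness of the drift [5]. Yu and Li [6] treat general smooth coefficients for a comeager set of initial densities. These results do not allow jumps, and [6] does not cover a prescribed initial law.

With jumps, local volatility and a jump law have been calibrated jointly by regularization [7]. There are also many time-inhomogeneous processes with prescribed marginals [8], including discontinuous martingales with Gaussian marginals [9]. We know of no earlier uniqueness theorem that separates an unknown state-dependent diffusion from unknown state-dependent jumps using one flow of marginals.

### 1.1 Contribution

In this paper, we

1. prove that in one dimension the marginals determine $\sigma$ below a logarithmic threshold of small-jump activity, and give conditions under which they also determine $f$ and the jumps;
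2. show that the threshold is sharp, with counterexamples for tempered stable jumps of every index $\alpha\in[1,2)$ and every intensity;
3. prove a lower bound for (3) of the kind requested in [1], for one-dimensional processes with finitely many ordered, increasing jump maps;
4. identify isotropic diffusion functions and gradient drifts in every dimension, in the presence of unknown smooth jumps.

The main idea is to evaluate the resolvent at high complex frequencies. There the Brownian part produces a travelling wave whose speed is $\sigma$. Jumps below the threshold cannot erase this wave, whereas jumps at or above it can.

Our tools include the Liouville–Green approximation, the averaging in Wiener's lemma, and Kannai's heat-to-wave formula [12]. The counterexamples start from the weak reflection principle of Carr and Nadtochiy [10] and of Bayraktar and Nadtochiy [11]. We show that the reflection operator of [11] becomes smoothing for these jumps, and that a corrected version of it can be absorbed into the jump kernel.

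### 1.2 Organization

Section 2 contains the uniqueness theorems, and Section 3 the lower bound. Section 4 gives counterexamples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Identifiability of the drift, diffusion, and jump functions

We work in one dimension until Theorem 2.3. Let $n(x,d\zeta)$ be the image of $\nu$ under $\beta(x,\cdot)$, restricted to $\zeta\ne0$. The generator of (1) is

$$
Lg=\tfrac12\sigma^2g''+fg'+\mathcal Ig,\qquad
\mathcal Ig(x)=\int\big[g(x+\zeta)-g(x)-\zeta g'(x)\big]\,n(x,d\zeta). \tag{4}
$$

Hats denote the corresponding objects for (2), and $D=L-\hat L$. A solution means any càdlàg semimartingale on $[0,\infty)$ with these characteristics.

**Assumption 2.1.** The functions $f$, $\sigma$, $\int\zeta^2n(\cdot,d\zeta)$ and their hatted versions are bounded and Borel. The function $\sigma$ is Lipschitz with $\inf\sigma>0$. The function $\hat\sigma$ is continuous and nonnegative.

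By the Meyer–Itô formula [14, Theorem IV.71], Dynkin's formula holds for $g\in W^{2,\infty}$ with any bounded Borel version of $g''$. Subtracting the formulas for the two processes gives

$$
\int_0^t\mu_s(Dg)\,ds=(\mu_t-\hat\mu_t)(g)-\int_0^t(\mu_s-\hat\mu_s)(\hat Lg)\,ds. \tag{5}
$$

**Definition 2.1.** The small-jump activity of (1) is measured by

$$
m(\varepsilon)=\sup_x\int\min\big(\zeta^2/\varepsilon,|\zeta|\big)\,n(x,d\zeta),
\qquad
\delta=\limsup_{\varepsilon\to0}\frac{m(\varepsilon)}{\log(1/\varepsilon)}.
$$

The integral is the average of $\int_{|\zeta|>s}|\zeta|\,n(x,d\zeta)$ over $s\in(0,\varepsilon)$. For a density comparable to $|\zeta|^{-1-\alpha}$ near zero, $\delta$ is zero if $\alpha<1$, positive and finite if $\alpha=1$, and infinite if $\alpha>1$.

We use the coordinate $y=\rho(x)=\int_0^x ds/\sigma(s)$. Functions are regarded as functions of either $x$ or $y$, and a dot denotes $d/dy$. Then

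$$
2Lu=\ddot u+Pu,\qquad Pu=(2f/\sigma-\sigma')\dot u+2\mathcal Iu.
$$

For $z=\kappa+i\eta$ with $|z|\ge1$, put

$$
N_u=|z||u|+|\dot u|+|\ddot u|/|z|,\qquad \|u\|_z=\|N_u\|_\infty,\qquad M(z)=1+m(1/|z|).
$$

There is a constant $C_0$, depending only on bounds for $f,\sigma,1/\sigma,\sigma'$, such that

$$
\|Pu\|_\infty\le C_0M(z)\|u\|_z. \tag{6}
$$

If $0<\kappa\le|z|\inf\sigma$, then also, for almost every $y$,

$$
|Pu(y)|\le C_0M(z)\Big(\operatorname*{ess\,sup}_{|s-y|\le1/\kappa}N_u(s)+\frac{\kappa}{|z|}\|u\|_z\Big). \tag{7}
$$

Indeed, the integrand in (4) is at most $C\min(|z|\zeta^2,|\zeta|)$ times the supremum of $N_u$ between $x$ and $x+\zeta$. This proves (6) and handles $|\zeta|\le\inf\sigma/\kappa$ in (7). For larger $\zeta$, use the bound $2\|u\|_\infty+|\zeta u'(x)|$.

Call $z$ *admissible* if $|z|\ge1$ and $\kappa\ge8C_0M(z)$.

**Lemma 2.1.** (The resolvent at complex frequencies) For admissible $z$, the operator $z^2-2L:W^{2,\infty}\to L^\infty$ has an inverse $R_z$, holomorphic in $z$, with

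$$
\|R_z\varphi\|_z\le8\|\varphi\|_\infty/\kappa. \tag{8}
$$

For real admissible $z$ and bounded Borel $\varphi$,

$$
R_z\varphi(0)=\tfrac12\int_0^\infty e^{-z^2t/2}\mu_t(\varphi)\,dt. \tag{9}
$$

Let $\Omega$ be a connected open set of admissible points containing $z_0+\{|\arg z|\le\pi/3\}$ for some $z_0>0$. If $\tilde W_2=0$, then $R_z(Dg)(0)=0$ for all $z\in\Omega$ and $g\in W^{2,\infty}$.

*Proof.* Let $R_z^0$ be convolution in $y$ with $e^{-z|y|}/(2z)$. It inverts $z^2-d^2/dy^2$, and $\|R^0_z\varphi\|_z\le4\|\varphi\|_\infty/\kappa$. By (6), the series $R_z=R_z^0\sum_{j\ge0}(PR_z^0)^j$ converges and satisfies (8). Dynkin's formula gives (9).

If $\tilde W_2=0$, then (5) and (9) give $R_z(Dg)(0)=O(e^{-Tz^2/2})$ for real $z\to\infty$. Thus $V(w)=R_{z_0+w^{2/3}}(Dg)(0)$ is bounded and holomorphic for $\operatorname{Re}w\ge0$, and decays faster than every exponential on the positive axis. Apply the Phragmén–Lindelöf principle in the two quadrants and then in the half-plane. It gives $|e^{aw}V(w)|\le\sup|V|$ for every $a>0$. Hence $V=0$, and the claim follows by analytic continuation. ∎

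**Theorem 2.1.** (Identifiability of the diffusion function) Let Assumption 2.1 hold. Suppose that $\delta<\infty$ and that $\hat m(\varepsilon)=O(\varepsilon^{\gamma-1})$ for some $\gamma\in(0,1)$. If $\tilde W_2=0$ for some $T>0$, then

$$
\hat\sigma(x)=\sigma(x)\qquad\text{whenever }\ \delta\,|\rho(x)|<\frac{\gamma}{2000\,C_0}.
$$

In particular, if $\delta=0$, then $\hat\sigma=\sigma$ on $\mathbb R$.

The proof is in Appendix A. Neither jump kernel needs any regularity in $x$. The reconstruction may be degenerate and may have jumps of any index below $2$.

Next, suppose that the jumps have uniformly finite variation:

$$
\omega(\varepsilon):=\sup_x\int\min(\varepsilon,|\zeta|)\,n(x,d\zeta)\longrightarrow0\qquad(\varepsilon\to0). \tag{10}
$$

This holds whenever $\nu$ is finite, as in [1]. Under (10), $m$ is bounded and $Lg=\frac12\sigma^2g''+bg'+Kg$, where

$$
b=f-\int\zeta\,n(\cdot,d\zeta),\qquad Kg(x)=\int[g(x+\zeta)-g(x)]\,n(x,d\zeta).
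$$

Thus $b$ is the drift between jumps. Define

$$
b_0=\frac b\sigma-\frac{\sigma'}2,\qquad w(y)=\exp\int_0^yb_0\,dy,\qquad v=\frac{w\,e^{-\kappa|\rho|}}{\sigma},
$$

with the fixed value $\kappa=2+\|b_0\|_\infty+8C_0\sup M$. The function $v$ is positive, bounded, and integrable. Lemma 2.1 applies with $\Omega=\{\operatorname{Re}z>\kappa-1\}$.

**Lemma 2.2.** (The travelling wave) Under (10), for $z=\kappa+i\eta$,

$$
\Big|2zR_z\varphi(0)-\int v\,e^{-i\eta|\rho|}\varphi\,dx\Big|\le\mathcal E(\eta)\|\varphi\|_\infty, \tag{11}
$$

where $\mathcal E$ is bounded and tends to zero as $|\eta|\to\infty$. If $\nu$ is finite and $b_0$ is Lipschitz, then $\mathcal E(\eta)\le C/(1+|\eta|)$.

*Proof.* Let $u=R_z\varphi$ and $u_\pm=\dot u\pm zu$. Since $\ddot u=z^2u-\varphi-2b_0\dot u-2Ku$,

$$
\frac d{dy}\big(we^{\mp zy}u_\pm\big)=-we^{\mp zy}\big(\varphi+2Ku+b_0u_\mp\big).
$$

Integrate over $\pm y>0$ and use $u_+-u_-=2zu$. This gives

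$$
2zu(0)=\int we^{-z|y|}(\varphi+2Ku)\,dy+\int b_0w\,\frac d{dy}\big(e^{-z|y|}u\big)\,dy.
$$

By (8), $\|Ku\|_\infty\le C\omega(1/|z|)\|\varphi\|_\infty$. If $b_0$ is Lipschitz, integration by parts bounds the last integral by $C\|u\|_\infty\le C\|\varphi\|_\infty/|z|$. In general, the derivative in that integral is at most $Ce^{-\kappa|y|}\|\varphi\|_\infty$. We may therefore first approximate $b_0w$ in $L^1(e^{-\kappa|y|}dy)$ by a function in $C_c^\infty$. ∎

Write $J_\xi(x)=x+\beta(x,\xi)$ for the jump maps.

**Theorem 2.2.** (Identifiability of the drift and jump functions) Let Assumption 2.1 hold, let both processes satisfy (10), and suppose $\tilde W_2=0$.

(i) We have $\hat\sigma=\sigma$ everywhere and $\hat b=b$ almost everywhere.

(ii) Suppose also that $\nu,\hat\nu$ are finite, $\nu$ is carried by a countable set, every $J_\xi$ is strictly increasing, and every $\hat J_\xi$ is nondecreasing. Then $\hat n(x,\cdot)=n(x,\cdot)$ and $\hat f(x)=f(x)$ for almost every $x$.

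In (ii), the number of jump types and their rates need not be known.

*Proof.* Theorem 2.1 gives $\hat\sigma=\sigma$. By Lemmas 2.1 and 2.2,

$$
\Big|\int ve^{-i\eta|\rho|}Dg\,dx\Big|\le\mathcal E(\eta)\|Dg\|_\infty. \tag{12}
$$

Take $g=\chi e^{i\eta|\rho|}/\eta$ with $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. By (10), uniformly in $x$,

$$
Dg=i\operatorname{sgn}(x)\,\chi e^{i\eta|\rho|}(b-\hat b)/\sigma+o(1).
$$

Hence $\int v\operatorname{sgn}(x)\chi(b-\hat b)\sigma^{-1}dx=0$ for every $\chi$, which proves (i).

For (ii), we now have $Dg(x)=\int g(x')\,k(x,dx')$ for a bounded signed kernel $k$. Put $\mathcal M(dx,dx')=v(x)\,dx\,k(x,dx')$. By (12),

$$
\Big|\iint e^{-i\eta|\rho(x)|}g(x')\,\mathcal M(dx,dx')\Big|\le C\mathcal E(\eta)\sup|g|.
$$

This is a total variation bound for a measure in $x'$, so it extends to all bounded Borel $g$.

Let $J$ be strictly increasing and let $h$ be bounded and Borel. Choose $g=(he^{i\eta|\rho|})\circ J^{-1}$ on $J(\mathbb R)$, and $g=0$ elsewhere. Average over $\eta\in[0,N]$ and let $N\to\infty$. By dominated convergence, $h(J^{-1}x')$ has zero $\mathcal M$-integral over the set where $|\rho(J^{-1}x')|=|\rho(x)|$.

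This set is the union of the graph of $J$ and the graph of the strictly decreasing map $J\circ\rho^{-1}\circ(-\rho)$. The latter meets each nondecreasing graph at most once, so it is $|\mathcal M|$-null by Fubini's theorem. Since $h$ is arbitrary, $k(x,\{J(x)\})=0$ for almost every $x$.

Taking $J=\mathrm{id}$ shows that $n$ and $\hat n$ have equal total mass. Taking $J=J_\xi$ shows that they agree on the countably many atoms that carry $n$. Thus $n=\hat n$, and then $f=\hat f$. ∎

Part of this separation persists in higher dimensions. Write $a=\sigma\sigma^{\mathsf T}$, and define $b$ and $J_\xi$ as before.

**Theorem 2.3.** (Multidimensional processes) Let the dimension be $d\ge2$, and let $a$ be uniformly positive definite. Suppose that, for both processes, $\nu$ is finite, $a,b\in C_b^\infty$, and each $J_\xi$ is a diffeomorphism, with $J_\xi^{\pm1}-\mathrm{id}$ bounded in every $C_b^k$ uniformly in $\xi$.

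(i) If $\tilde W_2=0$ and $\hat a$ is a scalar function times $a$, then $\hat a=a$. If in addition $b-\hat b=a\nabla V$ for some function $V$, then $\hat b=b$.

(ii) If $\tilde W_2=0$ for every common starting point in a nonempty open set, then $\hat a=a$ and $\hat b=b$ on $\mathbb R^d$.

When $a$ is isotropic, the drift conclusion in (i) also holds if $b-\hat b=\nabla V$.

The proof is in Appendix B.

## 3. A lower bound for the temporally decoupled squared $W_2$-distance

We return to one dimension and, as in [1], take $\hat\nu=\nu$ finite. Define

$$
H_0=\int_0^T\mu_t\big(|b-\hat b|^2+|\sigma-\hat\sigma|^2\big)\,dt,
$$

$$
H=\int_0^T\mu_t\Big(|f-\hat f|^2+|\sigma-\hat\sigma|^2+\int_U|\beta-\hat\beta|^2\,d\nu\Big)\,dt.
$$

The quantity $H$ is the error functional of [1], where the upper bound $\tilde W_2^2\le CH$ is proved.

**Assumption 3.1.** The functions $f,\sigma,\sigma',\beta(\cdot,\xi),\hat f,\hat\sigma,\hat\beta(\cdot,\xi)$ are bounded by $A$ and are $A$-Lipschitz. Moreover, $\nu(U)\le A$, $\sigma\ge1/A$, and $\hat\sigma\ge0$.

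**Theorem 3.1.** (Lower bound in terms of the separate errors) There are $C,p>0$, depending only on $A$ and $T$, such that the following hold under Assumption 3.1.

(i) $\tilde W_2^2\ge\exp(-CH_0^{-p})$.

(ii) Let $U=\{1,\dots,l\}$. Suppose that $\nu(\{j\})\ge1/A$, $J_j'\ge1/A$, and $J_{j+1}-J_j\ge1/A$. Suppose also that $\hat J_1\le\dots\le\hat J_l$ are nondecreasing functions. Then

$$
\tilde W_2^2\ge\exp(-CH^{-p}). \tag{13}
$$

The right-hand sides are read as zero when the error is zero. The proof is in Appendix C.

By (13) and the upper bound of [1], the loss tends to zero if and only if each of the three errors does, uniformly over the class. For a single Poisson process, the ordering conditions are empty.

## 4. Sharpness and examples

Let $\alpha\in[1,2)$ and $\lambda>0$. Let $X$ be the Lévy process with $f=0$, $\sigma=1$, and downward jumps whose sizes have intensity

$$
\pi_\alpha(\zeta)=\lambda e^{-\zeta}\zeta^{-1-\alpha},\qquad\zeta>0.
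$$

Put $r_0=5/\lambda$ if $\alpha=1$, and $r_0=0$ if $\alpha>1$.

**Theorem 4.1.** (Non-identifiability at and above the threshold) Let $\chi\in C_c^\infty((-\infty,-r_0))$ be real. For all sufficiently small $|\varepsilon|$, there is a Feller process $\hat X$, started at $0$, with

$$
\hat f=0,\qquad\hat\sigma^2=1+\varepsilon\chi,\qquad\tfrac12n\le\hat n\le\tfrac32n,
$$

such that $\hat\mu_t=\mu_t$ for every $t\ge0$. The difference $\hat n-n$ has bounded total variation.

The proof is in Appendix D. For $\alpha=1$ we have $\delta=\lambda$. Thus the hypothesis $\delta=0$ for global uniqueness in Theorem 2.1 cannot be replaced by any positive bound on $\delta$. The order $1/\delta$ of the radius of uniqueness is also optimal.

Theorem 4.1 and the next two examples use the following lemma. Here $C_0^2$ consists of the $C^2$ functions that vanish at infinity together with their first two derivatives.

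**Lemma 4.1.** Let $X$ be a Lévy process with $\sigma=1$, and let the coefficients of $L,\hat L$ satisfy Assumption 2.1. Suppose that $D$ maps $C_0^2$ to $C_0(\mathbb R)$, with $\|Dg\|_\infty\le(\|g\|_\infty+\|g''\|_\infty)/32$. Then $\hat L$ generates a Feller semigroup $\hat P_t$ with domain $C_0^2$, and

$$
(\mu_t-\hat\mu_t)(g)=\int_0^t\mu_s(D\hat P_{t-s}g)\,ds,\qquad g\in C_0^2. \tag{14}
$$

*Proof.* Dominated convergence gives $m(\varepsilon)=o(1/\varepsilon)$, so large real $z$ are admissible. The series for $R_z$ maps $C_0(\mathbb R)$ into $C_0^2$, and (8) gives $\|2DR_z\|<1$. Hence $z^2-2\hat L$ maps $C_0^2$ onto $C_0(\mathbb R)$.

The operator $\hat L$ satisfies the positive maximum principle, so it generates a positive contraction semigroup [15, Theorem 4.2.2]. The semigroup is conservative, since $\hat L$ applied to cutoffs $g(\cdot/R)$ tends uniformly to zero. Differentiating $\mu_s(\hat P_{t-s}g)$ in $s$ gives (14). ∎

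**Example 4.1.** (A continuum of jump sizes) Let $\sigma=1$, $f=0$, and $n(x,d\zeta)=\mathbf 1_{[-3,3]}(\zeta)\,d\zeta$. Take small nonzero $h,k\in C_c^\infty((-1,1))$, with $h$ odd and $\int k=0$. Put $\hat Lg=Lg+h\int kg\,dx$.

Since $\mu_t$ is symmetric, (14) gives $\hat\mu_t=\mu_t$. The jump kernels differ, so the hypotheses of Theorem 2.2(i) alone do not determine $n$.

**Example 4.2.** (No power law in Theorem 3.1(i)) For a cutoff $\chi$ and a kernel $Q(x,x')$ that is $C^2$ in $x'$, define

$$
D_Qg(x)=\chi(x)g''(x)-\int Q(x,x')\chi(x')g''(x')\,dx'. \tag{15}
$$

Adding $\frac\varepsilon2D_Q$ to a generator increases $\sigma^2$ by $\varepsilon\chi$. It changes the density of jumps from $x$ to $x'$ by $-\frac\varepsilon2\partial_{x'}^2\big(Q(x,x')\chi(x')\big)$. This change has zero mass and zero mean, so $f$ is unaffected.

Take $L$ from Example 4.1 and $0\ne\chi\in C_c^\infty((1,2))$. Let $k\in C_c^\infty((-1,1))$ have integral one and vanishing moments of orders $1,\dots,\ell$. Put $Q(x,x')=h^{-1}k((x-x')/h)$ and $\hat L=L+\frac12h^5D_Q$.

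The new jump density is within $O(h)$ of $1$ in $C^1(\mathbb R\times[-3,3])$. Take its quantile function as $\hat\beta$. For small $h$, Assumption 3.1 then holds with $A$ independent of $h$ and $\ell$, and $H_0\asymp h^{10}$.

The convolution powers of $\mathbf 1_{[-3,3]}$ are smooth on $(0,3)$. Expanding in the number of jumps shows that each derivative of the density of $\mu_t$ is bounded near $[1,2]$, uniformly for $0<t\le T$. Integration by parts and Taylor's formula give $|\mu_t(D_Qg)|\le C_\ell h^\ell\|g\|_\infty$.

By (14), the marginals differ by $O(h^\ell)$ in total variation. Their fourth moments are bounded, so $\tilde W_2^2=O(h^{\ell/2})$. Since $\ell$ is arbitrary, no inequality $\tilde W_2^2\ge cH_0^q$ holds on this class.

**Example 4.3.** (Anisotropic noise) Let $X$ be Brownian motion in $\mathbb R^d$, $d\ge2$. Add $\chi(|x|)(x_1\partial_2-x_2\partial_1)^2$ to its generator, where $0\le\chi\in C_c^\infty((0,\infty))$. The adjoint of this term annihilates radial densities, so the marginals from the origin are unchanged. Theorem 2.3(i) therefore needs a structural assumption.

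## 5. Summary & conclusions

For autonomous one-dimensional processes started at a point, the marginals separate diffusion from jumps below the activity of Cauchy-type small jumps. At and above that level they need not do so. For finitely many ordered, increasing jump maps, the temporally decoupled loss controls the drift, diffusion, and jump errors separately.

Our theorems assume bounded coefficients and a nondegenerate true diffusion, so they do not cover the square-root models in [1]. We also leave open the optimal modulus in (13) and the recovery of jump maps in several dimensions.

## Appendix A. Proof of Theorem 2.1

Put $\theta=1-\hat\sigma^2/\sigma^2$ and $\epsilon=10^{-3}$. By reflection and continuity, it suffices to derive a contradiction from

$$
\theta(y_1)\ne0,\qquad y_1>0,\qquad 2C_0\delta y_1<\epsilon\gamma.
$$

Choose $k$ with $C_0\delta/\epsilon<k<\gamma/(2y_1)$. For large $r$, Lemma 2.1 applies to

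$$
\Omega=\{|z|>r,\ \operatorname{Re}z>\tfrac k2\log|z|\}.
$$

Let $\eta\to\infty$, and set $\kappa=k\log\eta$, $z=\kappa+i\eta$, and $E=e^{-2\kappa y_1}$. For large $\eta$ we have $z\in\Omega$ and

$$
C_0M(z)\le\epsilon\kappa,\qquad\eta^{-\gamma}+\kappa/|z|=o(E). \tag{A.1}
$$

**Step 1: a source that is almost invisible at the origin.** Fix $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\int e^{-s}\chi(s)\,ds=\frac12$. Let

$$
g(y)=\chi(\kappa(y-y_1))\,e^{i\eta(y-y_1)}.
$$

Then $\dot g=O(\eta)$ and $\ddot g=-\eta^2g+O(\kappa\eta)$. Also $\mathcal Ig=O(\eta\log\eta)$ and $\hat{\mathcal I}g=O(\eta^{2-\gamma})$. Therefore

$$
-2\eta^{-2}Dg=\theta g+O(\eta^{-\gamma})\quad\text{in }L^\infty.
$$

Set $\psi=\kappa\theta g/\theta(y_1)$ and $u=R_z\psi$. For large $\eta$ we have $\|\psi\|_\infty\le2\kappa$. Since $R_z(Dg)(0)=0$, estimate (8) gives

$$
\|u\|_z\le16,\qquad q:=|2zu(0)|=O(\eta^{-\gamma})=o(E). \tag{A.2}
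$$

The bounded functions $u_\pm=\dot u\pm zu$ satisfy $\dot u_\pm=\pm zu_\pm-\psi-Pu$. Hence

$$
u_+(y_1)=\int_{y_1}^\infty e^{-z(s-y_1)}(\psi+Pu)(s)\,ds.
$$

The contribution of $\psi$ tends to $\frac12$, and $|Pu|\le16\epsilon\kappa$. Thus

$$
|u_+(y_1)|\ge\tfrac12-16\epsilon-o(1). \tag{A.3}
$$

**Step 2: smallness propagates from $0$ to $y_1$.** Define

$$
W(y)=e^{2\kappa\max(y,0)},\qquad S=\|N_u/W\|_\infty,\qquad S'=e^2S+16\kappa/|z|.
$$

By (7), $|Pu|\le\epsilon\kappa S'W$. For $y\le y_1$ the source $\psi$ vanishes, so

$$
u_-(y)=-\int_{-\infty}^ye^{-z(y-s)}Pu(s)\,ds,\qquad
u_+(y)=e^{zy}u_+(0)-\int_0^ye^{z(y-s)}Pu(s)\,ds.
$$

The first formula gives $|u_-|\le\epsilon S'W$. Consequently $|u_+(0)|\le q+\epsilon S'$. The second formula, used separately for $y<0$ and $0\le y\le y_1$, gives

$$
|u_+(y)|\le(q+2\epsilon S')W(y),\qquad y\le y_1. \tag{A.4}
$$

On $y<y_1$ we have $\ddot u=z^2u-Pu$, and hence

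$$
N_u\le\tfrac32(|u_+|+|u_-|)+|Pu|/|z|\le(2q+6\epsilon S')W.
$$

On $y>y_1$, (A.2) gives $N_u/W\le16E$. Thus $S\le16E+2q+6\epsilon S'$. Since $6e^2\epsilon<\frac12$, (A.1) and (A.2) imply $S'\le(32e^2+o(1))E$.

Now (A.4) yields $|u_+(y_1)|\le64e^2\epsilon+o(1)$. This contradicts (A.3), because $(16+64e^2)\epsilon<0.49$. ∎

## Appendix B. Proof of Theorem 2.3

Write $L=L_0+K$, where $L_0=\frac12a:\nabla^2+b\cdot\nabla$. The hypotheses on the jump maps make $K,\hat K$ and their adjoints bounded on every Sobolev space $H^r(\mathbb R^d)$.

Fix $r=-d/2-1/4$. By energy estimates and Duhamel's formula, the problem

$$
\partial_s^2u=2L^*u,\qquad u(0)=\delta_0,\qquad\partial_su(0)=0
$$

has a solution $u\in C(\mathbb R;H^r)$, even in $s$ and of at most exponential growth. If $u_0$ solves the same problem with $L_0^*$, then $u-u_0\in C(\mathbb R;H^{r+1})$. Since $r+1<0$, these spaces embed in the corresponding local Sobolev spaces on $\mathbb R^{1+d}$.

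For $\varphi\in\bigcap_kH^k$ we have Kannai's formula

$$
\mu_t(\varphi)=\frac1{\sqrt{2\pi t}}\int e^{-s^2/(2t)}\langle u(s),\varphi\rangle\,ds.
$$

Indeed, the same Gaussian average of the solution of the adjoint wave equation solves the backward Kolmogorov equation. Take $\varphi=Dg$ with $g\in C_c^\infty$. By (5), the left side vanishes on $(0,T)$. Uniqueness of the Laplace transform in the variable $s^2$ gives $D^*u=0$. Thus

$$
(L_0-\hat L_0)^*u=-(K-\hat K)^*u\in H^r_{\rm loc}. \tag{B.1}
$$

Let $\Gamma(s)$ be a unit-speed geodesic from $0$ for the metric $a^{-1}$, and put $\xi(s)=a^{-1}\Gamma'(s)$. We use two standard facts.

First, by the Hadamard parametrix [13, §17.4], for small $s>0$ the distribution $u_0$ is conormal to the light cone, with an elliptic symbol of order $(d-1)/2$. It is therefore not microlocally in $H^{r+1}$ at $(s,\Gamma(s);-1,\xi(s))$. The same is true of $u$.

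Second, for a second-order operator $\mathcal P$ with real principal symbol and $\mathcal Pu\in H^r_{\rm loc}$, microlocal $H^{r+1}$ regularity is invariant along bicharacteristics [13, Theorem 26.1.4]. Here $(\partial_s^2-2L_0^*)u=2K^*u\in H^r_{\rm loc}$. The singularity therefore persists for every $s>0$.

By (B.1) and microlocal elliptic regularity,

$$
\xi(s)^{\mathsf T}(a-\hat a)(\Gamma(s))\,\xi(s)=0. \tag{B.2}
$$

If $a=\hat a$, the operator in (B.1) has order one, and the same argument gives

$$
(b-\hat b)(\Gamma(s))\cdot\xi(s)=0. \tag{B.3}
$$

The metric is complete, so every point lies on such a geodesic. In (i), (B.2) gives $a=\hat a$. In both gradient cases, (B.3) makes $V$ constant along each geodesic from $0$, so $V$ is constant.

In (ii), at every point there is a nonempty open cone of covectors whose backward geodesics meet the set of starting points. A quadratic or linear form that vanishes on an open cone is zero. ∎

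## Appendix C. Proof of Theorem 3.1

Constants depend only on $A$ and $T$. Suppose that $\tilde W_2\le e^{-\Lambda^2}$ with $\Lambda$ large. We show that $H_0$, and in case (ii) also $H$, is at most $C\Lambda^{-c}$. Since these errors are bounded, the theorem follows by contraposition. Write $\|g\|_3$ for the $W^{3,\infty}$ norm.

**Step 1: an approximate form of (12).** Let $I(t)$ be the left side of (5). Both $g$ and $\hat Lg$ have Lipschitz constant at most $C\|g\|_3$. Since $W_1\le W_2$,

$$
\int_0^T|I(t)|\,dt\le Ce^{-\Lambda^2}\|g\|_3,\qquad|I(t)|\le Ct\|g\|_3.
$$

The function $Z(z)=R_z(Dg)(0)$ is bounded by $C\|g\|_3$ for $\operatorname{Re}z>\kappa-1$. By (9) and analytic continuation, it equals $\frac{z^2}4\int_0^\infty e^{-z^2t/2}I(t)\,dt$ when also $|\arg z|<\pi/4$. Hence $|Z|\le Ce^{-c\Lambda^2}\|g\|_3$ on the segment $\{\Lambda+i\eta:|\eta|\le\Lambda/2\}$.

In the strip $\kappa-\frac12<\operatorname{Re}z<\Lambda$, this segment has harmonic measure at least $c/\Lambda$ at $\kappa+i\eta$ whenever $|\eta|\le\Lambda/4$. The two-constants theorem gives $|Z(\kappa+i\eta)|\le Ce^{-c\Lambda}\|g\|_3$. By Lemma 2.2,

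$$
\Big|\int ve^{-i\eta|\rho|}Dg\,dx\Big|\le\frac{C\|Dg\|_\infty}{1+|\eta|}+Ce^{-c\Lambda}\|g\|_3,\qquad|\eta|\le\Lambda/4. \tag{C.1}
$$

We have $v(x)\ge ce^{-C|x|}$. Put $R=c_1\log\Lambda$, with $c_1$ so small that $v\ge v_*:=c\Lambda^{-1/1000}$ on $[-R-1,R+1]$.

Below, a *bump of width $h$* is a smooth function with $0\le\chi\le1$, $\int\chi\ge ch$, and $|\chi^{(j)}|\le Ch^{-j}$ for $j\le3$.

**Step 2: the diffusion function.** Let $d_1=\max_{|x|\le R}|\sigma^2-\hat\sigma^2|$ and $\eta=\Lambda/4$. Suppose $d_1\ge1/\eta$. By Lipschitz continuity, there is a bump $\chi$ of width $d_1$, supported on one side of $0$ in $[-R-1,R+1]$, on whose support $\sigma^2-\hat\sigma^2$ has one sign and modulus at least $d_1/2$.

For $g=\chi e^{i\eta|\rho|}$,

$$
Dg=-\eta^2\,\frac{\sigma^2-\hat\sigma^2}{2\sigma^2}\,g+O(\eta/d_1),\qquad\|g\|_3\le C\eta^3.
$$

Then (C.1) gives $\eta^2d_1^2v_*\le C\eta/d_1$. Whether or not $d_1\ge1/\eta$, we obtain $d_1\le C\Lambda^{-1/4}$.

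**Step 3: the drift between jumps.** Let $d_2=\max_{|x|\le R-1}|b-\hat b|$ and $\eta=\Lambda^{1/8}$. If $d_2\ge1/\eta$, choose a bump for $b-\hat b$ in the same way, supported in $[-R,R]$. Since $d_1\eta^2\le C$,

$$
Dg=\pm i\eta(b-\hat b)g/\sigma+O(1/d_2).
$$

Now (C.1) gives $\eta d_2^2v_*\le C/d_2$. In either case $d_2\le C\Lambda^{-1/30}$.

**Step 4: the jump functions in case (ii).** Put $N=\Lambda^{1/60}$. Fix a mark $s$ and a point $|\bar x|\le R/2$. We claim that

$$
d_3:=\min_j|J_s(\bar x)-\hat J_j(\bar x)|<N^{-1/2}. \tag{C.2}
$$

Suppose not. On an interval $\mathcal J$ about $\bar x$ of length $cd_3$, we have $|J_s-\hat J_j|\ge d_3/2$ for every $j$. Take a bump $\chi$ of width $d_3$ supported in $J_s(\mathcal J)\subset[-R+1,R-1]$.

By mollification, choose a smooth $\tau$ within $1/N$ of $|\rho\circ J_s^{-1}|$, with $|\tau^{(k)}|\le CN^{k-1}$ for $k=1,2,3$. For $|\eta|\le N$, the function $g=\chi e^{i\eta\tau}$ satisfies $|g^{(k)}|\le CN^k$. Steps 2 and 3 give

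$$
Dg=\sum_j\nu(\{j\})\big(g\circ J_j-g\circ\hat J_j\big)+O(1/N).
$$

Average (C.1) with the weight $N^{-1}(1-|\eta|/N)_+$. With $F(u)=4\sin^2(u/2)/u^2$ and

$$
\mathcal T(J)=\int v(x)\,\chi(J(x))\,F\big(N[\tau(J(x))-|\rho(x)|]\big)\,dx,
$$

we obtain

$$
\Big|\sum_j\nu(\{j\})\big(\mathcal T(J_j)-\mathcal T(\hat J_j)\big)\Big|\le\frac{C\log N}N. \tag{C.3}
$$

Every $\mathcal T(J_j)$ is nonnegative. Moreover $\mathcal T(J_s)\ge cd_3v_*$, since $F\ge\frac12$ on $[-1,1]$.

To bound $\mathcal T(\hat J_j)$, put $x'=J_s^{-1}(\hat J_j(x))$. Where the integrand is nonzero, $x'\in\mathcal J$. Hence

$$
|\hat J_j(x)-\hat J_j(x')|=|J_s(x')-\hat J_j(x')|\ge d_3/2,
$$

so $|x-x'|\ge cd_3$. The factor $F$ is at most

$$
\frac C{1+N^2(\rho(x')-\rho(x))^2}+\frac C{1+N^2(\rho(x')+\rho(x))^2}.
$$

The first term is at most $C/(Nd_3)^2\le C/N$. Since $x'$ is nondecreasing in $x$, the function $\rho(x')+\rho(x)$ increases at rate at least $1/A$. The second term therefore has integral at most $C/N$.

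Thus $\mathcal T(\hat J_j)\le C/N$, and (C.3) gives $d_3\le C\Lambda^{1/1000}N^{-1}\log N<N^{-1/2}$. This contradiction proves (C.2).

The $l$ values $J_s(\bar x)$ are separated by $1/A$, and each is within $N^{-1/2}$ of one of the $l$ values $\hat J_j(\bar x)$. Both lists are ordered. Therefore $|\beta(\bar x,s)-\hat\beta(\bar x,s)|<N^{-1/2}$ for every $s$. Together with Step 3, this also gives $|f-\hat f|\le CN^{-1/2}$ on $[-R/2,R/2]$.

**Step 5: integration.** The coefficients and jumps are bounded, so $L\cosh\le C\cosh$. It follows that $\mathbb E\cosh X(t)\le C$ for $t\le T$, and hence $\mu_t(|x|>R/2)\le C\Lambda^{-c_1/2}$. Also $|\sigma-\hat\sigma|\le A|\sigma^2-\hat\sigma^2|$. Splitting the integrals at $|x|=R/2$ gives the required bounds on $H_0$ and $H$. ∎

## Appendix D. Proof of Theorem 4.1

We construct $Q$ such that $\mu_t(D_Qg)=0$ for all $t$ and $g$, with $D_Q$ as in (15). In this appendix, $v$ is a complex variable.

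**Step 1: the reflection identity.** Let $\psi(\theta)=\log\mathbb Ee^{\theta X(1)}$. Since $\psi''(\theta)=1+\lambda\Gamma(2-\alpha)(1+\theta)^{\alpha-2}$, we have $\psi(v-1)=\psi(-1)+\Psi(v)$, where

$$
\Psi(v)=\tfrac12v^2+a_1v+a_2\ell(v),\qquad
\ell(v)=\begin{cases}v^\alpha,&\alpha>1,\\ v\log v,&\alpha=1.\end{cases}
$$

Here $a_1\in\mathbb R$ and $a_2>0$, with $a_2=\lambda$ when $\alpha=1$. We use principal branches.

For $\vartheta\in(\pi/2,\pi)$, let $\mathcal C_\vartheta$ consist of the rays $\arg s=\pm\vartheta$, oriented upward. For $r>0$ and $p\in\mathbb C$, put

$$
V(r,p)=\frac1{2\pi i}\int_{s_0+\mathcal C_\vartheta}\frac{e^{sr}}{\Psi(s)-p}\,ds=\sum_{j\ge0}V_j(r)p^j,
$$

where $s_0$ is sufficiently large. This inverse Laplace transform is entire in $p$ and real-analytic in $r$. Define

$$
F(r,v)=e^{vr}-\Psi'(v)V(r,\Psi(v)).
$$

The measure $\int_0^\infty e^{-qt}\mu_t\,dt$ has density $G_q(x)=\Phi'(q)e^{-\Phi(q)x}-W^{(q)}(-x)$ [16, Corollary 8.9]. Here $\Phi=\psi^{-1}$, and $W^{(q)}$ vanishes on the negative axis and has Laplace transform $1/(\psi-q)$. For $v=\Phi(q)+1$ and $x,r>0$, this says

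$$
\Psi'(v)e^{-x}G_q(x)=e^{-vx},\qquad\Psi'(v)e^rG_q(-r)=F(r,v). \tag{D.1}
$$

Up to the shift by one, $F$ is the function in [11, Eq. (17)].

**Step 2: decay of $F$.** We claim that, locally uniformly in $r>r_0$,

$$
|\partial_r^jF(r,v)|\le C|v|^{-3}\qquad(j\le2,\ \operatorname{Re}v\ge-1,\ |v|\text{ large}). \tag{D.2}
$$

By conjugation, assume $\phi=\arg v\in[0,\pi/2+o(1)]$. Choose $\vartheta\in\{2\pi/3,5\pi/6\}$ with $|\phi-\pi+\vartheta|\ge\pi/12$. On $\mathcal C_\vartheta$ we then have $|s^2-v^2|\ge c(|s|^2+|v|^2)$. Also, uniformly in $s$,

$$
\Psi(s)-\Psi(v)=\tfrac12(s^2-v^2)+o(|s|^2+|v|^2).
$$

By Rouché's theorem, the zeros in $|\arg s|<\vartheta$ are $v$ and, if $-v$ lies in this sector, one further zero $v^*=-v(1+o(1))$. They are simple.

Move the contour to $\mathcal C_\vartheta$. The residue at $v$ cancels $e^{vr}$. Using $\int_{\mathcal C_\vartheta}e^{sr}ds=0$, we find

$$
F(r,v)=-\frac{\Psi'(v)}{\Psi'(v^*)}e^{v^*r}
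-\frac{\Psi'(v)}{2\pi i\,\Psi(v)}\int_{\mathcal C_\vartheta}\frac{e^{sr}\,\Psi(s)}{\Psi(s)-\Psi(v)}\,ds.
$$

The first term is omitted when $v^*$ is absent. The second term and its $r$-derivatives are $O(|v|^{-3})$.

Dividing $\Psi(v^*)-\Psi(v)=0$ by $v^*-v$ gives

$$
v^*=-v-2a_1-a_2\Big[(1+o(1))\frac{\ell(v)}v+(1+o(1))\frac{\ell(v^*)}{v^*}\Big].
$$

If $\alpha=1$, the bracket has real part $(2+o(1))\log|v|$. Hence $\operatorname{Re}v^*\le-\lambda\log|v|$, and $|v^*|^2|e^{v^*r}|=O(|v|^{-3})$ for $r>5/\lambda$.

If $\alpha>1$, then $\arg v^*=\phi-\pi+o(1)$, and the bracket has real part

$$
|v|^{\alpha-1}\Big[2\cos\frac{(\alpha-1)\pi}2\,\cos\big((\alpha-1)(\phi-\tfrac\pi2)\big)+o(1)\Big]\ge c|v|^{\alpha-1}.
$$

Thus $e^{v^*r}$ decays faster than every power. This proves (D.2).

**Step 3: removing the singularity at $v=0$.** This step makes the tail of the reflection kernel small enough to fit under $\pi_\alpha$.

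Let $\operatorname{supp}\chi\subset[-r_2,-r_1]$ with $r_1>r_0$, and fix a nonzero $0\le\varpi\in C_c^\infty((r_0,r_1))$. By analyticity, the inner product of $L^2(\varpi\,dr)$ is positive definite on the span of $V_0,\dots,V_3$. Let $(e_i)$ be a real orthonormal basis of this span, and set

$$
\Pi h(r)=\sum_ie_i(r)\int\varpi e_ih,\qquad\tilde F(\cdot,v)=(1-\Pi)F(\cdot,v).
$$

Since $1-\Pi$ annihilates $V_0,\dots,V_3$,

$$
\tilde F(r,v)=(1-\Pi)[e^{v\,\cdot}](r)-\Psi'(v)\Psi(v)^4\,Y(r,\Psi(v)),
$$

where $Y$ is smooth in $r$ and entire in its second variable.

Near zero, $|\Psi^{(j)}(v)|\le C|v|^{1-j}\big|\log|v|\big|$ for $0\le j\le4$. Hence $\xi\mapsto\partial_r^j\tilde F(r,i\xi)$ is $C^3$ for $j\le2$. By (D.2) and Cauchy's estimates, it is integrable together with its first three derivatives, uniformly for $r\in[r_1,r_2]$.

Define the real continuous kernel

$$
k(r,x)=\frac1{2\pi}\int e^{i\xi x}\tilde F(r,i\xi)\,d\xi.
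$$

Closing the contour in the right half-plane shows that $k=0$ for $x\le0$. Cauchy's formula and three integrations by parts give, respectively,

$$
\int_0^\infty e^{-vx}k(r,x)\,dx=\tilde F(r,v),\qquad|\partial_r^jk(r,x)|\le C(1+|x|)^{-3}\quad(j\le2). \tag{D.3}
$$

**Step 4: the second process.** For $r\in[r_1,r_2]$, let

$$
Q(x,-r)=e^{-x-r}\Big[k(r,x)+\varpi(-x)\sum_ie_i(r)e_i(-x)\Big],
$$

where the second term is zero unless $-x\in\operatorname{supp}\varpi$. Insert (D.1) and (D.3) into $F=\tilde F+\Pi F$. This gives

$$
G_q(x')=\int G_q(x)Q(x,x')\,dx,\qquad x'\in\operatorname{supp}\chi,\quad q>0.
$$

Therefore $\int G_q\,D_Qg\,dx=0$ for every $g\in C_0^2$. By uniqueness of the Laplace transform, $\mu_t(D_Qg)=0$ for all $t$.

Next, with $\pi_\alpha=0$ on $(-\infty,0]$, we have

$$
\big|\partial_{x'}^2\big(Q(x,x')\chi(x')\big)\big|\le C\pi_\alpha(x-x'). \tag{D.4}
$$

For $x\ge0$ this follows from (D.3), because $1+\alpha<3$. For $-x\in\operatorname{supp}\varpi$ and $x'\in\operatorname{supp}\chi$, the difference $x-x'$ lies in a compact subset of $(0,\infty)$. In all other cases the left side vanishes. The left side is also bounded and compactly supported in $x'$.

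Put $\hat L=L+\frac\varepsilon2D_Q$. By (15) and (D.4), for small $|\varepsilon|$ this is an operator of the form (4) with the stated coefficients. The operator $D_Q$ maps $C_0^2$ to $C_0(\mathbb R)$ and satisfies $\|D_Qg\|_\infty\le C\|g''\|_\infty$. Lemma 4.1 therefore provides the Feller process $\hat X$, and (14) gives $\hat\mu_t=\mu_t$ for every $t\ge0$. ∎
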